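# Lower bounds for iterated growth transformations with Gaussian parameters

Claude

*Autonomous unpublished manuscript*

*Plan*

1. Introduction
2. Growth transformations for rational functions with continuous parameters
3. Constants that are large enough
4. An MMI objective with ten Gaussians
5. Proof of Theorem 2
6. Lower bound for the constants
7. Comparison with discrete parameters
8. Appendix

## 1 Introduction

The extended Baum transformation is a standard tool for maximum mutual information (MMI) training of Gaussian models. It descends from the Baum–Eagon inequality [4] through [7] and [15], and it contains a free constant $C$. Kanevsky [13] proved that one step increases the objective when $C$ is large enough. To first order the increase is $T/C$, for an explicit coefficient $T$ that vanishes only at stationary points. He also proposed a second, modified transformation.

The threshold for $C$ depends on the current parameters, and training moves them. We determine how far this one-step guarantee extends to the whole iteration. Our objectives are bounded ratios of homogeneous polynomials in Gaussian densities, of equal degree and with positive coefficients. No variance floor is imposed.

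* **The threshold at step $t$ has worst-case order $t/\log t$.** For the standard transformation, any constants above a suitable multiple of $t/\log t$ give growth at every step (Theorem 1). No threshold sequence of smaller order works for all members of a one-parameter family of MMI problems with ten Gaussians, bounded data and a common starting point. One fixed member excludes $O(t/(\log t)^\nu)$ for every $\nu>1$ (Theorem 4).
* **The worst-case number of safe steps needed to reach $T\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/2}))$.** A constant is safe if it and all larger constants do not decrease the objective. The lower bound holds in the same family, with the member depending on $\varepsilon$. It covers every choice of safe constants and every alternation of the two transformations (Theorem 2). The standard transformation achieves a matching bound (Theorem 1).
* **Unsafe constants can help only if tuned with exponential precision.** The lower bound persists for arbitrary constants, provided each is slightly perturbed at random and points worse than the starting point are rejected (Theorem 3).

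For discrete parameters, in contrast, one fixed constant and $O(1/\varepsilon)$ steps suffice (Section 7).

Finite one-step constants were also obtained in [3] and [14]. Explicit constants depending on the current parameters appear in [1], which uses the reverse Jensen inequality of [12], and in [8]. Our Lemma 1 is an elementary estimate of that kind. Heigold, Ney and Schlüter [9] point out how little is known about convergence of the iteration. Wegmann's experiments [17] suggest that the parameters can leave every compact set. Sharon and Kuhnle [16] bound the excess length of paths that are straight in moment coordinates, for a Kullback–Leibler objective. We know of no earlier lower bound on the growth rate of the constants or on the number of extended Baum steps.

The idea of counting the segments needed to follow a thin curved region is taken from optimization [11], [2]. Here we build such a region from Gaussian posteriors, so that it becomes exponentially thin while $T$ decreases only polynomially.

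## 2 Growth transformations for rational functions with continuous parameters

*Notation*

Let $y_i$ be real training data, $\theta=\{\mu_j,\sigma_j\}$ the parameters, and $N_{ij}=N(y_i,\mu_j,\sigma_j)$ the Gaussian densities. Let $R=P_1/P_2$, where $P_1,P_2$ are homogeneous polynomials in the $N_{ij}$ of the same degree $m\ge1$ with positive coefficients. We assume that $R$ is bounded above as a function of $\theta$, as every MMI objective is. Put

$$F=\log R,\qquad c_{ij}=N_{ij}\frac{\partial F}{\partial N_{ij}},\qquad x_{ij}=\frac{y_i-\mu_j}{\sigma_j},$$

$$\gamma_j=\sum_i c_{ij},\qquad p_j=\sum_i c_{ij}x_{ij},\qquad q_j=\sum_i c_{ij}(x_{ij}^2-1).$$

Then

$$\frac{\partial F}{\partial\mu_j}=\frac{p_j}{\sigma_j},\qquad \frac{\partial F}{\partial\sigma_j}=\frac{q_j}{\sigma_j}.\tag{1}$$

The growth coefficient of [13, (58)], summed over the Gaussians, is

$$T=T(\theta)=\sum_j\left(p_j^2+\tfrac12q_j^2\right).$$

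It is the squared norm of the gradient of $F$ in the Fisher metric.

The *standard transformation* $\theta\mapsto\hat\theta(C)$ is

$$\hat\mu_j=\frac{\sum_i c_{ij}y_i+C\mu_j}{\gamma_j+C},\qquad
\hat\sigma_j^2+\hat\mu_j^2=\frac{\sum_i c_{ij}y_i^2+C(\sigma_j^2+\mu_j^2)}{\gamma_j+C}.\tag{2}$$

Equivalently,

$$\xi_j:=\frac{\hat\mu_j-\mu_j}{\sigma_j}=\frac{p_j}{C+\gamma_j},\qquad
\zeta_j:=\frac{\hat\sigma_j^2}{\sigma_j^2}-1=\frac{q_j}{C+\gamma_j}-\xi_j^2.\tag{3}$$

The *modified transformation* [13, (88), (89)] acts on parameters with $0<\sigma_j<E$ and, after a shift of origin, $0<\mu_j<D$:

$$\hat\mu_j=D\mu_j\frac{p_j/\sigma_j+C}{p_j\mu_j/\sigma_j+DC},\qquad
\hat\sigma_j=E\,\frac{q_j+C\sigma_j}{q_j+EC}.\tag{4}$$

We take the same $E\ge2$ for all Gaussians. Only the formula for $\hat\sigma_j$ will matter. A step is *defined* if its denominators are nonzero and its result lies in the parameter domain.

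We use $\log R$ where [13] uses $R$. This rescales $C$ by $R(\theta)$ and $T$ by $R(\theta)^2$. Along a nondecreasing run these factors stay between positive constants.

**Definition.** A constant $C>0$ is *safe* at $\theta$ if, for every $C'\ge C$, the point $\hat\theta(C')$ is defined and $R(\hat\theta(C'))\ge R(\theta)$.

A sequence $B_t\ge1$, $t\ge0$, is a *sufficient schedule* for $(R,\theta_0)$ if every run $\theta_{t+1}=\hat\theta_t(C_t)$ of the standard transformation with $C_t\ge B_t$ is defined and has $R(\theta_t)$ nondecreasing.

Any theorem that asserts growth for all $C$ above a threshold produces safe constants. A sufficient schedule makes the same assertion for a whole run.

Below, $K$ denotes positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute in Sections 3–6.

## 3 Constants that are large enough

Let $X(\theta)=\max_{i,j}(1+x_{ij}^2)$.

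**Lemma 1** *There is an absolute constant $K_0\ge1$ such that, for $C\ge K_0m^2X(\theta)^2$, the standard step is defined and*

$$F(\hat\theta)-F(\theta)\ge\frac{T}{2C},\qquad \log\frac{X(\hat\theta)}{X(\theta)}\le\frac{K_0\sqrt T}{C}.$$

*Proof*

Regard $\log P_1$ and $\log P_2$ as functions of the variables $\log N_{ij}$. The gradient and Hessian of each are the mean and covariance of a random nonnegative exponent vector whose entries sum to $m$. Hence $\sum|c_{ij}|\le2m$. In these variables the Hessian of $F$, evaluated on a vector $v$, is at most $m^2\|v\|_\infty^2$ in absolute value.

In particular, $|\gamma_j|\le2m$ and $|p_j|,|q_j|\le2mX$. Let $d=\max_j\max(|\xi_j|,|\zeta_j|)$. For large $K_0$, formula (3) gives $d\le1/2$ and $d=O(\sqrt T/C)$. So the step is defined.

The change in $\log N_{ij}$ is

$$-\frac12\log(1+\zeta_j)-\frac{(x_{ij}-\xi_j)^2}{2(1+\zeta_j)}+\frac{x_{ij}^2}{2}.$$

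Its first and second derivatives in $(\xi_j,\zeta_j)$ are $O(X)$ on $[-\frac12,\frac12]^2$. Taylor's formula and (3) give

$$F(\hat\theta)-F(\theta)=\sum_j\left(p_j\xi_j+\tfrac12q_j\zeta_j\right)+O(m^2X^2d^2)
=\frac TC\left(1+O\!\left(\frac{m^2X^2}{C}\right)\right).\tag{5}$$

This proves the first inequality. The function $\log\left(1+(x-\xi)^2/(1+\zeta)\right)$ has bounded gradient on the same square, uniformly in $x$. So $\log X$ changes by $O(d)$, which proves the second. Q.E.D.

**Theorem 1** *Let $X_0=X(\theta_0)$ and $\Delta=\sup F-F(\theta_0)$.*

*(a) The schedule*

$$B_t=A\,\frac{t+2}{\log(t+2)},\qquad A=K_0m^2X_0^2+32K_0^2\Delta,$$

*is sufficient for $(R,\theta_0)$.*

*(b) The standard run with the safe constants $C_t=K_0m^2X(\theta_t)^2$ reaches $T\le\varepsilon$ in at most*

$$2K_0m^2X_0^2\,\Delta\,\varepsilon^{-1}\exp\left(4K_0\Delta/\sqrt\varepsilon\right)$$

*steps.*

*Proof*

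Write $X_t,T_t$ for the values at $\theta_t$. If Lemma 1 applies at all steps $t<n$, then

$$\sum_{t<n}\frac{T_t}{C_t}\le2\Delta,\qquad \log\frac{X_n}{X_0}\le K_0\sum_{t<n}\frac{\sqrt{T_t}}{C_t}.\tag{6}$$

(a) If $C_t\ge B_t$, then $\sum_{t<n}1/C_t\le A^{-1}\log^2(n+1)$. By (6) and the Cauchy–Schwarz inequality,

$$\log(X_n/X_0)\le K_0\sqrt{2\Delta/A}\,\log(n+1)\le\tfrac14\log(n+1).$$

Hence $K_0m^2X_n^2\le A\sqrt{n+1}\le B_n$, and Lemma 1 applies at step $n$ too. The claim follows by induction.

(b) Suppose $T_t>\varepsilon$ for all $t<n$. Then $\sqrt{T_t}\le T_t/\sqrt\varepsilon$, so (6) gives $X_t\le X_0\exp(2K_0\Delta/\sqrt\varepsilon)$ for $t\le n$. It also gives $n\varepsilon\le2\Delta\max_{t<n}C_t$. These two inequalities bound $n$ as stated. Q.E.D.

## 4 An MMI objective with ten Gaussians

Number the Gaussians $j=0,\dots,9$ and put

$$a_j=\sigma_j^{-2},\qquad b_j=\mu_j\sigma_j^{-2},\qquad w_j=\log a_j-b_j^2/a_j.$$

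A bar denotes the difference from Gaussian 0, so that $\bar a_j=a_j-a_0$, and likewise for $\bar b_j,\bar w_j$. Then

$$\ell_j(y):=\log\frac{N(y,\mu_j,\sigma_j)}{N(y,\mu_0,\sigma_0)}=-\tfrac12\bar a_jy^2+\bar b_jy+\tfrac12\bar w_j.$$

Therefore

$$\bar w_j=2\ell_j(0),\qquad 2\bar b_j=\ell_j(1)-\ell_j(-1),\qquad y^2\bar a_j=2\ell_j(0)-\ell_j(y)-\ell_j(-y).\tag{7}$$

Let $h_1,\dots,h_{19}$ be the following functions:

$$\bar a_8-1,\quad 2\bar b_8,\quad \bar w_8-\log2,\qquad \bar a_9-3,\quad 2\bar b_9,\quad \bar w_9-\log4;\tag{8}$$

$$2\bar b_1,\ \dots,\ 2\bar b_7;\tag{9}$$

$$\bar a_1+\bar a_2-\bar a_3,\qquad \bar a_4-\bar a_1,\qquad \bar a_5-\bar a_2;\tag{10}$$

$$\bar w_4-2\bar w_5,\qquad \bar a_6-\bar w_5,\qquad \bar a_7-\bar w_6.\tag{11}$$

Let $\Lambda$ be a large absolute constant, fixed in Section 5. For $0\le\delta\le1$ put

$$g_1=\bar w_7,\qquad g_2=\delta^2\bar a_6+\log\Lambda.$$

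With $S(h)=1/(1+e^{-h})$, define

$$R_\delta=S(g_1)\,S(g_2)\prod_{l=1}^{19}S(h_l)\,S(-h_l).\tag{12}$$

*This is an MMI objective.* By (7), each of the 21 functions is a constant plus a sum of terms $\pm\ell_j(y)$ with $y\in\{0,\pm1,\pm\delta\}$. Given one such function $H$, form an utterance with one frame $y$ per term, and two competing state sequences. For a plus sign, the first sequence uses Gaussian $j$ at that frame and the second uses Gaussian 0. For a minus sign, exchange them. Use the constant as the log prior odds. The two posteriors are then $S(H)$ and $S(-H)$.

Thus (12) is the conditional likelihood of 40 labelled utterances. Each of the 19 strings for the $h_l$ occurs once with each label. There are 158 frames, all in $[-1,1]$, and $R_\delta$ has the form of Section 2 with $m=158$. All ten means and variances are trained.

Gaussians 1, 2 and 3 enter only through $\bar a_j$ and $\bar b_j$, whose coefficients in (7) sum to zero. So $R_\delta$ is unchanged when all $N_{ij}$ for one such $j$ are multiplied by a common factor. Euler's identity gives

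$$\gamma_1=\gamma_2=\gamma_3=0\quad\text{at every }\theta.\tag{13}$$

The starting point $\theta_0$ has all means zero and

$$a_0=1,\quad a_8=2,\quad a_9=4,\quad a_7=\Lambda,\quad a_6=e^{\Lambda-1},$$

$$a_2=a_5=e^{a_6-1},\qquad a_1=a_4=a_2^2,\qquad a_3=a_1+a_2-1.$$

There all $h_l$ vanish and $g_1,g_2\ge\log\Lambda$. Since

$$F=-19\log4-\sum_{l=1}^{19}\log\frac{1+\cosh h_l}{2}-\sum_{l=1}^2\log(1+e^{-g_l}),\tag{14}$$

we have $\Delta\le2/\Lambda$. So $m$, $X_0$ and $\Delta$ are bounded independently of $\delta$. Theorem 1 therefore gives one schedule of order $t/\log t$, and one bound $\exp(O(\varepsilon^{-1/2}))$, for the entire family.

**Theorem 2** *Consider runs from $\theta_0$ in which each step is the standard or the modified transformation with a safe constant.*

*(a) For every sufficiently small $\varepsilon>0$ there is $\delta\in(0,1]$ such that every such run for $R_\delta$ has*

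$$T(\theta_t)>\varepsilon\qquad\text{for all }t\le\exp\left(\frac1{K\sqrt\varepsilon}\right).$$

*(b) Every such run for the fixed objective $R_0$ has*

$$T(\theta_t)\ge\frac1{K(\log t)^2(\log\log t)^4}\qquad\text{for all }t\ge3.$$

## 5 Proof of Theorem 2

### 5.1 Steps

Put

$$\Omega=\{\theta:R_\delta(\theta)\ge R_\delta(\theta_0)\},\qquad u=u(\theta)=a_1/a_2.$$

1. We describe the points of $\Omega$ in terms of the single number $u$.
2. We show that, in $\Omega$, a small $T$ requires an exponentially large $u$.
3. We show that a safe step increases $u^{1/4}$ by at most a constant. The reason is that both transformations move along straight lines in coordinates where the relation $a_3\approx a_1+a_2$ is curved.

The implied constants in Lemmas 2–5 depend on neither $\delta$ nor $\Lambda$. We fix $\Lambda$ large enough for these lemmas, and elsewhere treat it as an absolute constant.

### 5.2 The level set

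**Lemma 2** *On $\Omega$ we have $|h_l|\le1$, $g_l\ge0$, $a_0\asymp1$, $w_0=O(1)$, and $b_j=O(1)$ for $0\le j\le7$. For $1\le j\le7$ we have $a_j\ge1$ and $w_j=\log a_j+O(1)$. Moreover,*

$$a_1\asymp a_3\asymp a_4\asymp u^2,\qquad a_2\asymp a_5\asymp u,\qquad a_3-a_1=a_2+O(1),$$

$$a_6=\log u+O(1),\qquad a_7=\log\log u+O(1).$$

*Finally, $\inf_\Omega u\to\infty$ as $\Lambda\to\infty$, uniformly in $\delta$.*

*Proof*

On $\Omega$, each term of the two sums in (14) is at most $2/\Lambda$. Hence $h_l=O(\Lambda^{-1/2})$ and $g_l\ge\log(\Lambda/3)$.

We claim that $(\mu_0,\sigma_0)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$ whenever the six functions (8) are small enough. Otherwise there is a sequence of parameters along which these functions tend to zero and $(\mu_0,\sigma_0)$ leaves every compact set. Along it, $e^{\ell_8}$ and $e^{\ell_9}$ converge uniformly on $\mathbb R$ to

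$$f_8(y)=\sqrt2\,e^{-y^2/2},\qquad f_9(y)=2e^{-3y^2/2}.$$

Since $\int e^{\ell_j(y)}N(y,\mu_0,\sigma_0)\,dy=1$, the integrals of $f_8$ and $f_9$ against Gaussian 0 tend to 1. After passing to a subsequence there are two cases.

* If $|\mu_0|+\sigma_0\to\infty$, both integrals tend to 0.
* If $\sigma_0\to0$ and $\mu_0\to y$, then $f_8(y)=f_9(y)=1$. This requires both $y^2=\log2$ and $3y^2=2\log2$.

Both cases are impossible, which proves the claim.

Thus $a_0\asymp1$ and $b_0,w_0=O(1)$. By (9), $b_j=O(1)$ for $j\le7$. We always have $w_j\le\log a_j$, and for these $j$ we have $w_j=\log a_j+O(1)$ as soon as $a_j\ge1$. The bound on $g_1$ and the bounds on the functions (11) give

$$w_7\ge\log\Lambda-O(1),\quad w_6=a_7+O(1),\quad w_5=a_6+O(1),\quad w_4=2w_5+O(1).$$

So $a_7,a_6,a_5,a_4$ are successively seen to tend to infinity with $\Lambda$, and

$$a_7=\log a_6+O(1),\qquad a_6=\log a_5+O(1),\qquad a_4\asymp a_5^2.$$

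By (10), $a_1=a_4+O(1)$, $a_2=a_5+O(1)$ and $a_3=a_1+a_2+O(1)$. Hence $u\asymp a_5$, and all assertions follow. Q.E.D.

### 5.3 The growth coefficient

**Lemma 3** *On $\Omega$,*

$$K\sqrt T\ \ge\ \frac1{\log u\,(\log\log u)^2}+\frac{\delta^2u^{-\delta^2}}{\Lambda}.$$

*Proof*

We differentiate $F$ in a direction that preserves all the $h_l$. Keep all $b_j$ fixed, and keep Gaussians 0, 8 and 9 fixed. For $1\le j\le7$ we then have $\dot w_j=e_j\dot a_j/a_j$, where $e_j=1+b_j^2/a_j\asymp1$. Choose

$$\dot a_2=\dot a_5=\frac{a_5}{e_5},\qquad \dot a_1=\dot a_4=\frac{2a_4}{e_4},\qquad \dot a_3=\dot a_1+\dot a_2,\qquad \dot a_6=1,\qquad \dot a_7=\frac{e_6}{a_6}.$$

Then $\dot w_5=1$, $\dot w_4=2$ and $\dot w_6=\dot a_7$. So all $\dot h_l$ vanish, while

$$\dot g_1=\frac{e_6e_7}{a_6a_7},\qquad \dot g_2=\delta^2.$$

By Lemma 2, $e^{-g_1}\asymp1/a_7$ and $e^{-g_2}\asymp u^{-\delta^2}/\Lambda$. Since $g_l\ge0$, formula (14) gives

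$$\dot F\ge\frac12\sum_{l=1}^2e^{-g_l}\dot g_l\asymp\frac1{a_6a_7^2}+\frac{\delta^2u^{-\delta^2}}{\Lambda}.$$

On the other hand, all $\dot a_j/a_j$ are $O(1)$. So are

$$\dot\sigma_j/\sigma_j=-\dot a_j/(2a_j)\quad\text{and}\quad\dot\mu_j/\sigma_j=-b_j\sigma_j\dot a_j/a_j.$$

By (1), $\dot F=O(\sqrt T)$. Substituting the estimates for $a_6,a_7$ completes the proof. Q.E.D.

In particular, there is an absolute constant $K_1$ such that, for every $U\ge3$,

$$\delta^2=\frac1{\log U},\quad \theta\in\Omega,\quad u(\theta)\le U\quad\Longrightarrow\quad T(\theta)>\frac1{(K_1\log U)^2}.\tag{15}$$

### 5.4 Three points on one step

Fix $\theta\in\Omega$ and one of the two transformations. Write $\theta(\tau)=\hat\theta(1/\tau)$, with $\theta(0)=\theta$. For $j=1,2,3$ define

$$\begin{aligned}
L_j&=\sigma_j^2+\mu_j^2,& k&=1&&\text{for the standard transformation},\\
L_j&=\sigma_j/(1-\sigma_j/E),& k&=2&&\text{for the modified transformation}.
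\end{aligned}$$

In both cases $L_j(\tau):=L_j(\theta(\tau))$ is an affine function of $\tau$. In the first case this follows from (2) and (13). In the second, (4) gives $L_j(\tau)=(\sigma_j+q_j\tau)/(1-\sigma_j/E)$. Write

$$L_1(\tau)=L_1(0)(1+\alpha\tau),\qquad L_2(\tau)=L_2(0)(1+\beta\tau),\qquad r(\tau)=\frac{1+\beta\tau}{1+\alpha\tau}.$$

**Lemma 4** *Let $u=u(\theta)$. If $\theta(\tau)\in\Omega$, and either $r(\tau)\ge1$ or $u(\theta(\tau))\ge u$, then*

$$u(\theta(\tau))/u=r(\tau)^k\,e^{O(u^{-1/2})}.\tag{16}$$

*If $\theta(\tau_1),\theta(\tau_2)\in\Omega$ and the numbers $r_i=r(\tau_i)$ satisfy $1<r_1<r_2$, then*

$$(r_1-1)\left(1-\frac{r_1}{r_2}\right)\le Ku^{-1/2}.\tag{17}$$

*Proof*

At every point of $\Omega$, with $u$ evaluated at that point,

$$\left(\frac{L_2}{L_1}\right)^k=u\,e^{O(u^{-1/2})},\qquad k\left(1-\frac{L_3}{L_1}\right)=u^{-1}e^{O(u^{-1/2})}.\tag{18}$$

For $k=1$, this follows from Lemma 2 and $1/L_j=a_j/(1+b_j^2/a_j)=a_j+O(1)$. For $k=2$, use $1/L_j=\sqrt{a_j}-1/E$ and

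$$1-\frac{L_3}{L_1}=\frac{a_3-a_1}{(\sqrt{a_3}+\sqrt{a_1})(\sqrt{a_3}-1/E)}=\frac{a_2}{2a_1}\left(1+O(1/u)\right).$$

For large $\Lambda$ the error factors in (18) are close to 1. So $r(\tau)\ge1$ implies $u(\theta(\tau))\ge u(\theta)/2$. Comparing the first formula in (18) at $0$ and at $\tau$ now gives (16).

Under the hypotheses of (17) we have $\alpha\ne\beta$. The affine function $L_3(\tau)$ is therefore a linear combination of $L_1(\tau)$ and $L_2(\tau)$. It follows that

$$k\left(\frac{L_2(0)}{L_1(0)}\right)^k\left(1-\frac{L_3(\tau)}{L_1(\tau)}\right)$$

is an affine function of $r$. By (18), this function equals $r^{-k}e^{O(u^{-1/2})}$ at $r=1,r_1,r_2$.

Write $r_1=s+(1-s)r_2$ with $0<s<1$. Convexity of the $k$-th power and affine interpolation give

$$\left(s+\frac{1-s}{r_2}\right)^k\le s+\frac{1-s}{r_2^k}\le r_1^{-k}e^{O(u^{-1/2})}.$$

Inequality (17) follows from the identity

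$$r_1\left(s+\frac{1-s}{r_2}\right)=1+(r_1-1)\left(1-\frac{r_1}{r_2}\right).$$

Q.E.D.

*Proof of Theorem 2*

Let $C$ be safe at $\theta\in\Omega$. Then $\theta(\tau)\in\Omega$ for $0\le\tau\le1/C$. If $r_2=r(1/C)>1$, there is a $\tau_1$ in this interval with $r_1=\sqrt{r_2}$. By (17), $(r_1-1)^2/r_1\le Ku^{-1/2}$. So in all cases $r(1/C)\le1+Ku^{-1/4}$.

Either $u(\hat\theta)\le u$, or (16) applies. Hence $u(\hat\theta)\le u(1+Ku^{-1/4})$, and so $u(\hat\theta)^{1/4}\le u^{1/4}+K$. Every run with safe constants therefore satisfies

$$u(\theta_t)\le K(t+1)^4.\tag{19}$$

For (a), take

$$U=\exp\left(\frac1{K_1\sqrt\varepsilon}\right),\qquad \delta=(\log U)^{-1/2}.\tag{20}$$

By (15) and (19), $T(\theta_t)>\varepsilon$ as long as $K(t+1)^4\le U$. For (b), substitute (19) in the first term of Lemma 3. Q.E.D.

### 5.5 Generalization to unsafe constants

The curve $\theta(\tau)$ may leave $\Omega$ and return to it further on. A line search could try to exploit this. We show that the constants which achieve such a jump lie in a very short interval.

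**Lemma 5** *Let $\theta\in\Omega$, $V\ge u(\theta)$ and $V^{-1/6}\le\kappa\le1$. Suppose that $\tau_1,\tau_2$ have the same sign, that $|\tau_1|<|\tau_2|$, and that*

$$\theta(\tau_i)\in\Omega,\qquad u(\theta(\tau_i))\ge(1+\kappa)V\qquad(i=1,2).$$

*Then $\tau_2/\tau_1\le1+KV^{-1/2}\kappa^{-2}$.*

*Proof*

Write $u=u(\theta)$. By (16),

$$r_i^k\ge(1+\kappa)(V/u)\,e^{-Ku^{-1/2}}.$$

For large $\Lambda$ the last factor is at least $3/4$. Hence $r_i^k\ge V/(2u)$.

We also have $r_i^k\ge1+\kappa/2$. This is immediate if $u\le V/2$. If $u>V/2$, then $u^{-1/2}\le\sqrt2\,V^{-1/3}\kappa$, so the last factor is at least $1-\kappa/4$ for large $\Lambda$, which suffices.

Since $k\le2$, both lower bounds hold for $r_i^2$. In particular $1-1/r_1\ge\kappa/6$, and

$$(r_1-1)^2\ge\frac{\kappa^2r_1^2}{36}\ge\frac{\kappa^2V}{72u}.$$

The function $L_1$ is positive between $0$ and $\tau_2$. So $r$ is strictly monotone there, and $1<r_1<r_2$. Direct computation gives

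$$\frac{\tau_2}{\tau_1}-1=(1+\beta\tau_2)\,\frac{1-r_1/r_2}{r_1-1}.$$

Here $1+\beta\tau_2=L_2(\tau_2)/L_2(0)=O(1)$, because $L_2^k\asymp1/u$ on $\Omega$ and $u$ has increased. By (17),

$$\frac{\tau_2}{\tau_1}-1\le\frac{Ku^{-1/2}}{(r_1-1)^2}\le\frac{Ku^{1/2}}{\kappa^2V}\le\frac{K}{\kappa^2V^{1/2}}.$$

Q.E.D.

For $0<\eta\le1$, a *search with precision $\eta$* is a procedure of the following kind. Initially only $\theta_0$ is accepted. In each trial the procedure chooses an accepted point, one of the two transformations, and any real $C\ne0$. It may use all earlier results and complete knowledge of $R$. The transformation is then applied with the constant $Ce^\omega$, where $\omega$ is a fresh random number uniform on $[0,\eta]$. The result may be accepted only if it is defined and its objective value is at least $R(\theta_0)$.

This includes backtracking, and the grid search for the best constant in [13, Section 11], with their trial constants perturbed.

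**Theorem 3** *Let $\varepsilon$ be sufficiently small and let $\delta$ be given by (20). The probability that a search with precision $\eta$ for $R_\delta$ accepts a point with $T\le\varepsilon$ within $n$ trials is at most*

$$\frac{Kn}{\eta}\exp\left(-\frac1{K\sqrt\varepsilon}\right).$$

*Proof*

With $U$ as in (20), put $V_0=U/3$, $\kappa=V_0^{-1/6}$ and $V_t=(1+\kappa)^tV_0$. For small $\varepsilon$ we have $u(\theta_0)\le V_0$. It suffices to prove the bound $Kn\kappa/\eta$. We may assume $n\le1/\kappa$, and then $V_n\le eV_0<U$.

Suppose that all points accepted after $t$ trials have $u\le V_t$. By Lemma 5, the values of $\omega$ for which the next trial gives a point of $\Omega$ with $u>V_{t+1}$ lie in an interval of length at most

$$KV_t^{-1/2}\kappa^{-2}\le K\kappa.$$

This event has conditional probability at most $K\kappa/\eta$. If it occurs in none of the $n$ trials, all accepted points have $u\le U$. By (15) they all have $T>\varepsilon$. Q.E.D.

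*Remark.* Theorems 2 and 3 also allow a separate constant $s_jC$ for each Gaussian, with positive factors $s_j$ chosen freely at every step. Safety and perturbation then refer to the common factor $C$. The functions $L_j$ remain affine in $1/C$, so the proofs are unchanged.

## 6 Lower bound for the constants

**Theorem 4** *(a) If $B_t$ is a sufficient schedule for $(R_\delta,\theta_0)$ for every $\delta\in[0,1]$, then*

$$\sum_{t<n}\frac1{B_t}\le K(\log n)^2\qquad(n\ge3).$$

*In particular, $\limsup_{t\to\infty}B_t\log t/t>0$.*

*(b) If $B_t$ is a sufficient schedule for the single problem $(R_0,\theta_0)$, then*

$$\sum_{t<n}\frac1{B_t}\le K(\log n)^2(\log\log n)^4\qquad(n\ge3).$$

*In particular, $B_t$ is not $O(t/(\log t)^\nu)$ for any $\nu>1$.*

Safety by itself promises no particular amount of growth. The following lemma shows that, in our example, it forces a fixed fraction of the first-order gain to be available when $T\le1$.

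**Lemma 6** *Let $\theta\in\Omega$, and let $B\ge1$ be safe at $\theta$ for the standard transformation. Then some $C\ge B$ satisfies*

$$F(\hat\theta(C))-F(\theta)\ge\frac{\min(T,1)}{KB}.$$

*Proof*

We may assume $T>0$. Put

$$\tau_0=\min\left(\frac1B,\ \frac1{100(m+\sqrt T)}\right).$$

The points $\theta(\tau_0z)$, $0\le z\le1$, lie in $\Omega$. We show that the gain, as a function of $z$, belongs to one compact analytic family that does not depend on $\theta$, $B$ or $\delta$.

The numbers $\gamma_j'=\tau_0\gamma_j$, $p_j'=\tau_0p_j$ and $q_j'=\tau_0q_j$ lie in $[-\frac1{50},\frac1{50}]$. For any values in this interval, the polynomials

$$G_j(z)=1+\gamma_j'z,\qquad Z_j(z)=G_j(z)^2+q_j'zG_j(z)-(p_j'z)^2$$

take values in $[0.9,1.1]$ on $[0,1]$. By (3), the parameters at $\theta(\tau_0z)$ satisfy

$$a_j(z)=a_j\frac{G_j^2}{Z_j},\qquad \mu_j(z)=\frac{\mu_jG_j+\sigma_jp_j'z}{G_j}.$$

So each of $a_j(z)$, $b_j(z)$ and $b_j(z)^2/a_j(z)$ is a polynomial of degree at most 2 divided by $Z_j$. For each of the 21 functions $H\in\{h_l,g_l\}$, the increment $\tilde H(z)=H(\theta(\tau_0z))-H(\theta)$ therefore has the form

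$$\tilde H(z)=\frac{Q_H(z)}{\prod_jZ_j(z)}+\sum_j n_{H,j}\log\frac{G_j(z)^2}{Z_j(z)}.\tag{21}$$

Here $Q_H$ is a polynomial of degree at most 20, and $n_{H,j}$ is the fixed integer coefficient of $w_j$ in $H$.

All these increments are $O(1)$ on $[0,1]$. For the $h_l$ this holds because $|h_l|\le1$ on $\Omega$. For the $g_l$, note that every $a_j$, and hence $u$, changes by a bounded factor. The bound then follows from Lemma 2, which gives

$$g_1=\log a_7+O(1),\qquad g_2=\delta^2\log u+\log\Lambda+O(1).$$

By (21), each $Q_H$ is $O(1)$ on $[0,1]$. Since its degree is bounded, its coefficients are $O(1)$.

Put $W_l=e^{-g_l(\theta)}\in[0,1]$. By (14), the gain equals

$$\Phi(\lambda,z)=-\sum_{l=1}^{19}\log\frac{1+\cosh(h_l+\tilde h_l(z))}{1+\cosh h_l}-\sum_{l=1}^2\log\frac{1+W_le^{-\tilde g_l(z)}}{1+W_l}.$$

The vector $\lambda$ consists of $\gamma_j',p_j',q_j'$, the coefficients of the $Q_H$, the values $h_l=h_l(\theta)$, and $W_1,W_2$. It lies in a fixed compact box $\mathcal K$. Together with (21), the last formula defines a real analytic function on a neighbourhood of $\mathcal K\times[0,1]$.

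For the actual value of $\lambda$, safety gives $\Phi(\lambda,z)\ge0$, and (5) gives $\partial_z\Phi(\lambda,0)=\tau_0T$. Lemma 7 of the Appendix yields

$$\max_{0\le z\le1}\Phi(\lambda,z)\ge\frac{\tau_0T}{K}.$$

Since $m$ is fixed and $B\ge1$, we have $\tau_0T\ge\min(T,1)/(KB)$. The maximum is attained at some $z>0$, and we take $C=1/(\tau_0z)$. Q.E.D.

*Proof of Theorem 4*

Fix $n\ge3$ and a value of $\delta$ for which the schedule is sufficient. We construct a run inductively. If $\theta_t$ was reached with constants obeying the schedule, then $\theta_t\in\Omega$ and $B_t$ is safe at $\theta_t$. Choose $C_t\ge B_t$ by Lemma 6. The total gain is at most $\Delta\le2/\Lambda$, so

$$\sum_{t<n}\frac{\min(T(\theta_t),1)}{B_t}\le K.\tag{22}$$

All the $C_t$ are safe. By (19), $u(\theta_t)\le U:=Kn^4$ for $t<n$, where $U$ does not depend on $\delta$.

For (a), choose $\delta^2=1/\log U$ and substitute (15) in (22). For (b), substitute the first term of Lemma 3 in (22). The final assertions of both parts follow from

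$$\sum_{2\le t<n}\frac{(\log t)^\nu}{t}\sim\frac{(\log n)^{\nu+1}}{\nu+1}.$$

Q.E.D.

## 7 Comparison with discrete parameters

Let $R$ be a rational function whose denominator does not vanish on a product of simplices. By [7], one threshold for $C$ works at every point, so a constant schedule is sufficient.

The number of steps is also small. Write $R_{ij}=\partial R/\partial z_{ij}$ and $R_i=\sum_jz_{ij}R_{ij}$. The step and its growth coefficient are

$$\hat z_{ij}-z_{ij}=\frac{z_{ij}(R_{ij}-R_i)}{C+R_i},\qquad T=\sum_{i,j}z_{ij}(R_{ij}-R_i)^2.$$

For large $C$ the squared length of the step is $O(T/C^2)$. The Hessian of $R$ is bounded by compactness. Hence one large $C$ gives a gain of at least $T/(2C)$ everywhere, and $T\le\varepsilon$ is reached in $O(1/\varepsilon)$ steps, with constants depending on $R$.

| Worst case, standard transformation | Discrete parameters | Gaussian parameters |
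|---|---|---|
| Sufficient schedule | $O(1)$ | order $t/\log t$ |
| Safe steps to reach $T\le\varepsilon$ | $O(1/\varepsilon)$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |

The Gaussian slowdown is a cost of taking finite steps. As $C\to\infty$, formula (3) approximates a flow along which $\dot F=T$. That flow cannot keep $T>\varepsilon$ for longer than time $\Delta/\varepsilon$.

The lower bounds are worst-case and asymptotic, and their absolute constants are very large. The example drives variances to zero, so it does not give these asymptotics under a fixed variance floor. We have not treated unsafe constants computed exactly, or the weighted averages of the two transformations in [13, (90), (91)].

## 8 Appendix

The next lemma is a Bernstein-type inequality for analytic families. Inequalities of this kind are known (see [6]), and we include a short proof. It uses two facts from [5], [10].

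* Bounded subanalytic sets are closed under projections and set differences.
* If $P$ lies in the closure of a subanalytic set $\mathcal S$, there is a real analytic curve on $(-1,1)$ that equals $P$ at $0$ and maps $(0,1)$ into $\mathcal S$.

**Lemma 7** *Let $\mathcal K$ be a compact box and let $\Phi$ be real analytic on a neighbourhood of $\mathcal K\times[0,1]$. There is a constant $M$ such that*

$$|\partial_z\Phi(\lambda,0)|\le M\max_{0\le z\le1}|\Phi(\lambda,z)|\qquad\text{for all }\lambda\in\mathcal K.$$

*Proof*

The set

$$\mathcal S=\{(\lambda,\rho)\in\mathcal K\times(0,1):\ |\Phi(\lambda,z)|<\rho\,|\partial_z\Phi(\lambda,0)|\ \text{ for all }z\in[0,1]\}$$

is bounded and subanalytic. If no $M$ exists, its closure contains a point $(\lambda_*,0)$. Choose an analytic curve $(\lambda(s),\rho(s))$ that equals this point at $s=0$ and lies in $\mathcal S$ for $s>0$.

The function $\Phi(\lambda(s),z)$ is analytic near $\{0\}\times[0,1]$. It is not identically zero, since $\partial_z\Phi(\lambda(s),0)\ne0$ for $s>0$. So it equals $s^d\Psi(s,z)$, where $d\ge0$, $\Psi$ is analytic, and $\Psi(0,\cdot)$ is not identically zero on $[0,1]$. For small $s>0$,

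$$\max_{0\le z\le1}|\Psi(s,z)|<\rho(s)\,|\partial_z\Psi(s,0)|.$$

Letting $s\to0$ gives $\Psi(0,\cdot)\equiv0$ on $[0,1]$, a contradiction. Q.E.D.
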